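\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal partitioning beyond the interval]{Optimal partitioning beyond the interval: the classes of convex partitions in which equal values mean optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the partitions of an interval into $n$ consecutive subintervals, exactly one gives equal values to $n$ compatible strictly monotone set-functions, and it solves both the minimax and the maximin problem. We determine all classes of convex partitions of $\R^d$ for which this remains true on every open set and for every subset of the cells. Replacing convexity by translation invariance yields the same classes. In each of them the wall between two given cells has a fixed normal, and the normals are subject to two explicit conditions, one on triangles and one of Ceva type. Every such class is obtained by nesting power diagrams with fixed sites and planar classes. For $n\ge4$ the planar classes include a family with $n(n-1)/2$ parameters, almost none of whose members comes from optimal transport with any continuous cost. The classes made of rectangles correspond to the permutations that avoid two patterns of length five.
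\end{abstract}

\maketitle

\section{Introduction}

When a domain is divided so as to make its worst piece as good as possible, one expects all the pieces to end up equally good. This principle is familiar from fair division and from spectral minimal partitions \cite{dubspa,hehote}. As a rule it is only a necessary condition: a square has many partitions into two congruent convex pieces, and they do not all have the same first eigenvalue.

Tilli and Zucco \cite[Theorem~2.11 and Corollary~2.15]{tilzuc} showed that on an interval the principle settles the problem completely. Let $f_1,\dots,f_n$ be continuous set-functions, strictly monotone in the same sense and equal on the empty set. Then exactly one partition into $n$ consecutive intervals equalizes their values, and it is the only solution of the minimax problem and of the maximin problem. Their proof rests on a feature of the class of competitors: given two such partitions, each has a cell contained in the corresponding cell of the other \cite[Lemma~2.12]{tilzuc}. We ask \emph{which classes of partitions of $\R^d$ satisfy the same theorem}.

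To formulate the question, fix $n\ge2$ and a set of \emph{labels} $N=\{1,\dots,n\}$. A \emph{partition} of an open set is an $n$-tuple $P=(P_j)$ of disjoint open subsets, called \emph{cells} and possibly empty, that cover it up to a null set. Let $\cC$ be a class of partitions of $\R^d$. For a non-empty open set $\Omega$ and a non-empty $S\subseteq N$ put
\[
\cC_S(\Omega):=\big\{(P_j\cap\Omega)_{j\in N}:\ P\in\cC,\ P_j\cap\Omega=\emptyset\text{ for }j\notin S\big\}.
\]
All the classes in \cite{tilzuc} arise in this way from the partitions of $\R$ into consecutive intervals. We consider the problems
\begin{equation}\label{problem}
\min_{P\in\cC_S(\Omega)}\ \max_{j\in S}f_j(P_j)
\qquad\text{and}\qquad
\max_{P\in\cC_S(\Omega)}\ \min_{j\in S}f_j(P_j),
\end{equation}
together with the condition
\begin{equation}\label{optimality}
f_i(P_i)=f_j(P_j)\quad\text{for all }i,j\in S.
\end{equation}
We call $\cC$ \emph{equalizing} if \eqref{optimality} always has exactly one solution.

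Optimal transport suggests an answer. By a theorem of Aurenhammer, Hoffmann and Aronov \cite{aha}, the power diagrams with $n$ fixed sites cut a measure into prescribed masses in exactly one way. This fact underlies the work on convex equipartitions \cite{blazie,kahuar}. One may also subdivide the cells by further power diagrams, which gives the hierarchical partitions of \cite{akokar,bgmn}. Passing from measures to monotone set-functions is routine for these classes, and they are the only convex examples we know of in the literature. Characterization theorems in economics, where other axioms force a rule to maximize affine scores \cite{gilsch,roberts}, might lead one to expect that there are no more. We show that there are more, and we find all of them.

In Section~\ref{sec.2} we state the classification, Theorem~\ref{teo.main}. An equalizing class has convex cells if and only if it is translation invariant. It then consists of all partitions whose walls have prescribed normals, and two explicit conditions describe the normals that can occur. We prove there that the conditions are necessary.

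Sufficiency is proved in Section~\ref{sec.3} for the plane. Since no transport cost is available, uniqueness is obtained by deleting cells one at a time, and existence by inserting them. In Section~\ref{sec.4} we treat every dimension by means of Theorem~\ref{teo.structure}, which decomposes each class into power diagrams and planar classes.

Section~\ref{sec.5} describes the new classes. For instance, take the directions of the sides and diagonals of a convex $n$-gon and perturb them independently. The class with these normals is still equalizing, although for $n\ge4$ it almost never comes from a cost (Corollaries~\ref{cor.generic} and~\ref{cor.cost}). We also list the classes made of rectangles and give an application to Dirichlet eigenvalues.

The necessity part uses all open sets $\Omega$ and all subsets $S$. We do not classify the classes that work on a single domain only.

\smallskip

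\paragraph{\textbf{Notation}} We denote by $\gamma$ the standard Gaussian measure and by $|\cdot|$ the area in the plane. Cells are identified up to null sets, and a convex cell is represented by the open convex set. The distance between two cells is $\gamma(A\triangle B)$, and partitions converge when their cells do. A \emph{wall} is an intersection of the closures of two cells that has dimension $d-1$. In an oriented plane $J$ is the rotation by $\pi/2$, so that $\ip{Ju}{w}=\det(u,w)$.

\section{Equalizing classes and their normals}\label{sec.2}

The assumptions on the set-functions are those of \cite{tilzuc}.

\begin{definition}[Compatible family]
A \emph{compatible family} on $\cC_S(\Omega)$ consists of continuous functions $f_j$, $j\in S$, with values in $[0,+\infty]$, where $f_j$ is defined on $\emptyset$ and on the $j$-th cells of the members of $\cC_S(\Omega)$. They must be all increasing or all decreasing under inclusion, and agree on $\emptyset$. The family is \emph{strict} if they are strictly monotone.
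\end{definition}

\begin{definition}[Equalizing class]
A class $\cC$ is \emph{equalizing} if, for every $\Omega$, every $S$ and every strict compatible family, exactly one $P\in\cC_S(\Omega)$ satisfies \eqref{optimality}.
\end{definition}

\begin{definition}[System of normals]
A \emph{system} $v$ is a family of unit vectors $v_{ij}=-v_{ji}\in\R^d$, indexed by the pairs of distinct labels. For an open convex set $K$, the class $\cC(v;K)$ consists of the partitions $P$ of $K$ such that
\begin{equation}\label{separation}
\ip{v_{ij}}{y-x}\ge0\quad\text{for all }i\ne j,\ x\in P_i,\ y\in P_j.
\end{equation}
We write $\cC(v):=\cC(v;\R^d)$. A system is \emph{planar} if its vectors lie in a plane. It is a \emph{site system} if there are distinct points $p_j$ such that each $p_j-p_i$ is a positive multiple of $v_{ij}$.
\end{definition}

Inequality \eqref{separation} is strict on the cells, which are open, and it extends to their closures.

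\begin{definition}[Wheel]
A \emph{wheel} consists of distinct labels $l$ (the \emph{hub}) and $i_1,\dots,i_r$ (the \emph{rim}, indexed modulo $r$) such that all the vectors $v_{ij}$ between them lie in one oriented plane and, with
\begin{equation}\label{wheel}
u_a:=v_{li_a},\quad w_a:=v_{i_ai_{a+1}},\quad
\alpha_a:=\det(u_a,w_a),\quad \beta_a:=\det(u_{a+1},w_a),
\end{equation}
the following hold:
\begin{itemize}
\item the counterclockwise angles from $u_a$ to $u_{a+1}$ lie in $[0,\pi)$ and add up to $2\pi$;
\item $\alpha_a>0$ whenever $u_a=u_{a+1}$.
\end{itemize}
We call $u_a$ the \emph{spoke} of $i_a$.
\end{definition}

A wheel describes a way in which cells can surround a bounded polygon.

\begin{definition}[Admissibility]
A system is \emph{admissible} if
\begin{align}
&0\in\operatorname{conv}\{v_{ij},v_{jk},v_{ki}\}\quad\text{for all distinct }i,j,k,\tag{T}\label{T}\\
&\alpha_1\cdots\alpha_r=\beta_1\cdots\beta_r\quad\text{for every wheel.}\tag{C}\label{C}
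\end{align}
\end{definition}

\begin{remark}
Condition \eqref{T} occurs in Sinha's description of compactified configuration spaces \cite{sinha}, together with an equation for every four labels. No equation is required here of labels that do not form a wheel. Condition \eqref{C} is a trigonometric Ceva relation. Its failure is the twist seen in the standard examples of non-regular subdivisions \cite{drs}.
\end{remark}

\begin{theorem}[Classification]\label{teo.main}
For a class $\cC$ of partitions of $\R^d$ the following are equivalent.
\begin{itemize}
\item[(a)] $\cC$ is equalizing and all its cells are convex.
\item[(b)] $\cC$ is equalizing and invariant under translations.
\item[(c)] $\cC=\cC(v)$ for an admissible system $v$.
\end{itemize}
In this case $v$ is unique, and for every strict compatible family the solution of \eqref{optimality} is the only solution of each of the problems \eqref{problem}.
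\end{theorem}

For $d=1$ the admissible systems are the $n!$ orderings of the labels, and one finds the class of \cite{tilzuc} and its relabelings.

The proof is completed in Section~\ref{sec.4}. We begin by eliminating the set-functions. Given partitions $P,Q$ of the same set, let $G(P,Q)$ be the directed graph with an arc $i\to j$ whenever $i\ne j$ and $P_i\cap Q_j\ne\emptyset$. A class is \emph{acyclic} if none of the graphs of its pairs has a directed cycle. This strengthens the conclusion of \cite[Lemma~2.12]{tilzuc} and resembles the comparability axiom of \cite{arddev}. A class of partitions of $\R^d$ is \emph{complete} if, for every open $\Omega$ and all $m_j\ge0$ with sum $\gamma(\Omega)$, it contains a $P$ with $\gamma(P_j\cap\Omega)=m_j$ for all $j$.

\begin{lemma}\label{lem.abstract}
\begin{itemize}
\item[(i)] An equalizing class is acyclic and complete.
\item[(ii)] If $G(P,Q)$ has no cycle and $\gamma(P_j)=\gamma(Q_j)$ for all $j$, then $P=Q$. Hence no acyclic class properly contains a complete one.
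\item[(iii)] Let $\cC$ be compact, acyclic and complete. Then \eqref{optimality} has a solution for every compatible family. For a strict family the solution is unique, and it is the only solution of each problem in \eqref{problem}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For completeness take $S=\{j:m_j>0\}$ and $f_j=\gamma/m_j$. If $G(P,Q)$ has a cycle with vertex set $S$, choose a ball in $P_i\cap Q_j$ for each of its arcs, all of the same Gaussian measure, and let $\Omega$ be their union. Then $P$ and $Q$ give two different solutions of \eqref{optimality} with $f_j=\gamma$.

(ii) Give the arc $i\to j$ the weight $\gamma(P_i\cap Q_j)>0$. At each vertex the incoming and outgoing weights have the same sum. So if there is an arc, there is a cycle.

(iii) Passing to reciprocals, we may assume the $f_j$ increasing. By (ii) and completeness, $P\mapsto(\gamma(P_j))_{j\in S}$ is a continuous bijection from the compact set $\cC_S(\Omega)$ onto a simplex, hence a homeomorphism. The sets $\{P:f_j(P_j)=\max_if_i(P_i)\}$ are closed, and the maximum is always attained by a non-empty cell. By the Knaster--Kuratowski--Mazurkiewicz lemma these sets have a common point $P$. It satisfies \eqref{optimality}, with common value $c$, say.

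Let $Q\ne P$ be in $\cC_S(\Omega)$, and take a longest directed path in $G(P,Q)$, from $i$ to $j$. Then $Q_i\subsetneq P_i$ and $P_j\subsetneq Q_j$. For a strict family this gives $f_i(Q_i)<c<f_j(Q_j)$, which proves the remaining assertions.
\end{proof}

We also need some elementary properties of $\cC(v;K)$. The compactness argument is that of \cite[Theorem~3.3]{leozie}.

\begin{lemma}\label{lem.basic}
\begin{itemize}
\item[(i)] The cells of any $P\in\cC(v;K)$ have the form
\[
P_i=\{x\in K:\ip{v_{ij}}{x}<c_{ij}\text{ for all }j\ne i\},\qquad c_{ij}=-c_{ji}\in[-\infty,+\infty].
\]
If $v^h\to v$, every sequence $P^h\in\cC(v^h;K)$ has a subsequence converging to a member of $\cC(v;K)$. In particular $\cC(v;K)$ is compact.
\item[(ii)] Write $i\prec_ej$ if $\ip{v_{ij}}{e}>0$. Under \eqref{T} the relation $\prec_e$ is transitive for every vector $e$. Conversely, transitivity for a dense set of $e$ implies \eqref{T}.
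\item[(iii)] Assume \eqref{T}. Suppose that the cells of a partition $P$ of $K$ are finite unions of polyhedra, and that on each $(d-1)$-dimensional interface between $P_i$ and $P_j$ the normal pointing into $P_j$ is $v_{ij}$. Then $P\in\cC(v;K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $c_{ij}$ separating the values of $\ip{v_{ij}}{\cdot}$ on $P_i$ from those on $P_j$, taking it infinite if one of the two cells is empty. The displayed sets are disjoint and contain the cells, so they equal them. Along a subsequence on which all $c_{ij}^h$ converge, the characteristic functions converge outside finitely many hyperplanes.

(ii) By \eqref{T} we have $sv_{ij}+s'v_{jk}=s''v_{ik}$ with non-negative coefficients and $(s,s')\ne(0,0)$. This gives transitivity. If \eqref{T} fails, separation gives an open set of $e$ with $i\prec_ej\prec_ek\prec_ei$.

(iii) For generic $x\in P_i$ and $y\in P_j$, the segment from $x$ to $y$ crosses finitely many interfaces transversally, and at each crossing the label increases for $\prec_{y-x}$. Thus $i\prec_{y-x}j$, and \eqref{separation} follows by density.
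\end{proof}

\begin{proposition}[Necessary conditions]\label{prop.nec}
If $\cC$ satisfies (a) or (b) of Theorem~\ref{teo.main}, then $\cC\subseteq\cC(v)$ for an admissible system $v$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.abstract}, $\cC$ is acyclic and complete.

\smallskip
\emph{The normals.} Fix $i\ne j$. As there are no cycles of length two, the $j$-th cells of the members of $\cC_{\{i,j\}}(\R^d)$ are totally ordered by inclusion. Let $A$ be one of them, with $0<\gamma(A)<1$. In case (a), $A$ is a half-space.

In case (b), $A$ is comparable with each of its translates. So for the smooth function $\phi(x)=\gamma(A-x)$, no difference $\phi(\cdot+h)-\phi$ changes sign, and neither does any directional derivative. Hence $\nabla\phi$ takes its values in a half-line $[0,\infty)e$ with $e\neq0$. If $\ip{e}{h}\ge0$, then $\gamma(A-h)\ge\gamma(A)$, and therefore $A-h\supseteq A$. Again $A$ is a half-space.

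Nested half-spaces have the same inner normal, which we call $v_{ij}$. By completeness all half-spaces with this normal occur. If some $P\in\cC$ violated \eqref{separation} at $x\in P_i$ and $y\in P_j$, there would be a $Q\in\cC_{\{i,j\}}(\R^d)$ with $x\in Q_j$ and $y\in Q_i$, giving a cycle. Thus $\cC\subseteq\cC(v)$.

Arcs persist under small perturbations, so the closure of $\cC$ in $\cC(v)$ is acyclic. By Lemma~\ref{lem.abstract}(ii), $\cC$ is compact.

\smallskip
\emph{Condition \eqref{T}.} Take $P\in\cC$ whose non-empty cells are exactly $P_i,P_j,P_k$. On these cells the functions $\ip{v_{ij}}{\cdot}$, $\ip{v_{jk}}{\cdot}$, $\ip{v_{ki}}{\cdot}$, respectively, are bounded above. If \eqref{T} failed, all three would be positive at some $e$, and a ball far away in the direction $e$ would meet no cell.

\smallskip
\emph{Realizing a wheel.} Fix a wheel, with set of labels $W$. The members of $\cC_W(\R^d)$ are cylinders over its plane, and we regard them as planar partitions. Let $D$ be the unit disc. We claim that, for small $\epsilon>0$, if $R\in\cC_W(\R^d)$ and
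\begin{equation}\label{small}
\epsilon\le|R_{i_a}\cap D|\le2\epsilon\quad\text{for all }a,
\end{equation}
then $R_l$ is a bounded polygon whose boundary consists of walls with $R_{i_1},\dots,R_{i_r}$, in this order.

For each spoke $u$ let $c_u=\sup_{R_l}\ip{u}{\cdot}$. Then $R_l=\bigcap_u\{\ip{u}{\cdot}<c_u\}$, which is bounded, and the cells with spoke $u$ lie in $\{\ip{u}{\cdot}>c_u\}$. This half-plane cuts from $D$ a cap of area between $\epsilon$ and $2r\epsilon$, hence of height $h=O(\epsilon^{2/3})$. For small $\epsilon$ the closed caps of different spokes are disjoint. So each cap is filled by the cells with that spoke, and its chord lies on $\partial R_l$.

The labels with spoke $u$ are consecutive on the rim. If $i$ precedes $j$ among them, then $\ip{v_{ij}}{Ju}>0$ by Lemma~\ref{lem.basic}(ii). For $x\in\overline{R_i}$ and $y\in\overline{R_j}$ in the closed cap, \eqref{separation} therefore gives
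\[
\ip{y-x}{Ju}\ge-Ch,
\]
where $C$ depends only on $v$. If both points are on the chord, the left side is non-negative. Thus these cells occupy the chord in the order of the rim.

Suppose that one of them, $R_i$, occupies no segment of the chord. Let $\xi$ be the point of the chord, possibly an endpoint, that separates the segments of its predecessors from those of its successors. Then $|\ip{x-\xi}{Ju}|\le Ch$ on $R_i\cap D$, so $|R_i\cap D|\le2Ch^2=O(\epsilon^{4/3})$. This contradicts \eqref{small} and proves the claim.

\smallskip
\emph{Condition \eqref{C}.} Apply Lemma~\ref{lem.abstract}(iii) on $\cC_W(\R^d)$ to suitable multiples of $A\mapsto|A\cap D|$. We obtain $P$ with $|P_{i_a}\cap D|=\epsilon$ for all $a$. Apply it again to
\[
f_{i_a}(A)=\frac{\gamma(A\cap P_{i_a})}{\gamma(P_{i_a})},\qquad
f_l(A)=\frac{\gamma(A)}{(1-\delta)\gamma(P_l)},\qquad 0<\delta<1.
\]
We obtain $Q$ with common value $c\le1$. Some $j\in W$ has no outgoing arc in $G(P,Q)$, that is, $P_j\subseteq Q_j$. Since $c\le1$ we have $j\ne l$, and so $c=1$. Hence $Q_{i_a}\supseteq P_{i_a}$ for all $a$, and $\gamma(Q_l)=(1-\delta)\gamma(P_l)$. For small $\delta$ both $P$ and $Q$ satisfy \eqref{small}.

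Let $z_a$ be the common endpoint of the $a$-th and $(a+1)$-th walls of $P_l$, and define $z_a'$ likewise for $Q_l$. Both points lie in $\overline{Q_{i_a}}\cap\overline{Q_{i_{a+1}}}$, so $z_a'-z_a=s_aJw_a$ for some $s_a\in\R$. Let $t_a$ be the distance by which the line of the $a$-th wall has moved inwards. Taking scalar products with $-u_a$ and $-u_{a+1}$ gives $t_a=s_a\alpha_a$ and $t_{a+1}=s_a\beta_a$. Therefore
\begin{equation}\label{speeds}
\alpha_at_{a+1}=\beta_at_a
\end{equation}
for all $a$. Since $Q_l\ne P_l$, this cyclic linear system has a non-zero solution. Its determinant is $\pm(\prod\alpha_a-\prod\beta_a)$, and \eqref{C} follows.
\end{proof}

\section{Optimal partitions in the plane}\label{sec.3}

Throughout this section $d=2$.

\begin{theorem}[Planar systems]\label{teo.plane}
If $v$ is admissible, then $\cC(v;K)$ is acyclic for every open convex $K$. Moreover, for every finite absolutely continuous measure $\mu$ and all $m_j\ge0$ with sum $\mu(\R^2)$, some $P\in\cC(v)$ has $\mu(P_j)=m_j$ for all $j$.
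\end{theorem}

We need two lemmas. The first hands a cell over to the other cells. Its walls are moved inwards at suitable speeds, as in a weighted version of the straight skeleton of \cite{aaag}.

\begin{lemma}[Deletion]\label{lem.delete}
Let $v$ be admissible, let $K$ be a bounded open convex polygon, and let $P\in\cC(v;K)$ with $P_l\ne K$. There is $Q\in\cC(v;K)$ such that $Q_l=\emptyset$, $Q_i\supseteq P_i$ for $i\ne l$, and $Q_i=\emptyset$ whenever $P_i=\emptyset$.
\end{lemma}

\begin{proof}
By compactness we can minimize $|Q_l|$ subject to the last two requirements. Suppose that $H:=Q_l$ is not empty.

The boundary of $H$ consists of walls and of segments of $\partial K$, and there is at least one wall. Take a maximal chain of consecutive walls $E_a=[z_{a-1},z_a]$, $1\le a\le r$, in counterclockwise order. Let $i_a$ be the label across $E_a$. These labels are distinct by convexity. With the notation \eqref{wheel}, $z_a-z_{a-1}$ is a positive multiple of $Ju_a$.

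Consider a junction $z_a$ between two walls of the chain. Inequality \eqref{separation} for the labels $i_a,i_{a+1}$ gives $\alpha_a\ge0$ and $\beta_a\ge0$. These numbers are not both zero. This is clear if $u_a\ne u_{a+1}$, since the two vectors are then independent. If $u_a=u_{a+1}$, the two cells lie on the same side of the line of $E_a$, so $w_a\ne\pm u_a$.

The equations \eqref{speeds}, one for each junction, have a non-zero solution $t$. Indeed, if the chain is open there are $r-1$ equations in $r$ unknowns. If it is closed, then $l,i_1,\dots,i_r$ form a wheel and \eqref{C} applies. Taking absolute values, we may assume $t_a\ge0$. At each junction we can then write $(t_a,t_{a+1})=s_a(\alpha_a,\beta_a)$ with $s_a\ge0$.

For small $\epsilon>0$, move the line of each $E_a$ inwards by $\epsilon t_a$, and move each junction to
\[
z_a'=z_a+\epsilon s_aJw_a.
\]
This point lies on both of the adjacent moved lines. If the chain is open, let its endpoints slide along the adjacent segments of $\partial K$. These segments are transversal to the end walls, because the line of a wall meets $K$. The region removed from $H$ is the union of the non-overlapping trapezoids $T_a$ with vertices $z_{a-1},z_a,z_a',z_{a-1}'$. Give $T_a$ the label $i_a$.

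There are two kinds of new interfaces. The moved walls keep their normals. The segment $[z_a,z_a']$, when $s_a>0$, is orthogonal to $w_a$, and we check the labels on its two sides.
\begin{itemize}
\item[-] If $\beta_a>0$, the side into which $w_a$ points is occupied by $T_{a+1}$. If $\beta_a=0$, then $\alpha_a>0$ forces $w_a=u_{a+1}$. The segment then runs along $E_{a+1}$, and that side is occupied by $Q_{i_{a+1}}$.
\item[-] If $\alpha_a>0$, the other side is occupied by $T_a$. If $\alpha_a=0$, then $w_a=-u_a$. The segment then runs along $E_a$, and that side is occupied by $Q_{i_a}$.
\end{itemize}
By Lemma~\ref{lem.basic}(iii) the new partition belongs to $\cC(v;K)$. This contradicts the minimality of $|H|$.
\end{proof}

\begin{lemma}[Insertion]\label{lem.insert}
Let $v$ satisfy \eqref{T}. Suppose that the vectors $v_{ij}$, $i<j$, are pairwise non-parallel and have positive second coordinate. Let $\cC^k$ consist of the members of $\cC(v)$ whose cells with labels greater than $k$ are empty. For $2\le k\le n$, $R\in\cC^{k-1}$ and $t\in[0,1]$, there is exactly one $P\in\cC^k$ with
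\[
\gamma(P_k)=t,\qquad P_i\subseteq R_i\quad\text{for }i<k.
\]
It depends continuously on $(R,t)$.
\end{lemma}

\begin{proof}
For $i<k$ let $\tau_i=(1,\sigma_i)$ be orthogonal to $v_{ik}$. The slopes $\sigma_i$ are distinct. By \eqref{T}, for distinct $i,j<k$ the vector $v_{ij}$ is a combination of $v_{ik}$ and $-v_{jk}$ with positive coefficients. Hence
\begin{equation}\label{signs}
\ip{v_{ij}}{\tau_i}\ \text{ and }\ \ip{v_{ij}}{\tau_j}\ \text{ both have the sign of }\sigma_j-\sigma_i.
\end{equation}
Call a \emph{leaf} a polygonal graph over the whole horizontal axis such that each edge is, for some $i$, parallel to $\tau_i$ and contained in $\overline{R_i}$.

Fix a point $z$. Among the labels $i$ with $z\in\overline{R_i}$, let $j$ have the largest slope. For any other such $i$ and any $s>0$, \eqref{separation} and \eqref{signs} show that neither $z+s\tau_i$ nor $z+s\tau_j$ lies in $\overline{R_i}$. So there is exactly one way to continue a leaf from $z$ to the right: it enters the open cell $R_j$ in the direction $\tau_j$. The same holds to the left, with the smallest slope. Slopes strictly increase at each change of cell, so there are finitely many changes. Thus exactly one leaf passes through each point.

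The leaves are therefore ordered by height, they fill the plane, and each is a null set. It follows that the Gaussian measure of the region above a leaf takes each value in $(0,1)$ exactly once. Giving that region the label $k$ produces a member of $\cC^k$, by Lemma~\ref{lem.basic}(iii).

Conversely, if $P$ is as in the statement and $0<t<1$, then $P_k$ is an intersection of upper half-planes and its boundary is a leaf. The cases $t=0,1$ are trivial. Finally, the map $(R,t)\mapsto P$ has a closed graph and a compact target, so it is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo.plane}]
\emph{Acyclicity.} Suppose that cycles occur. Choose $K$ and $P,Q\in\cC(v;K)$ with a cycle of the least possible length $k$, say $1\to2\to\dots\to k\to1$. We read these labels modulo $k$. The strict form of \eqref{separation} excludes $k=2$.

We may shrink $K$ to a bounded polygon that still meets all the sets $P_i\cap Q_{i+1}$. By Lemma~\ref{lem.delete} we may assume that all cells of $P$ and $Q$ with other labels are empty. Call a \emph{vertex} of $P$ a point of $K$ in the closures of at least three cells. There are finitely many. Translate $Q$ by a small generic vector $h$, and replace $K$ by $K\cap(K+h)$. The cycle survives, no vertex of $P$ lies on a wall of $Q$, and the walls of $P$ meet those of $Q$ in finitely many points.

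Any further arc would give a shorter cycle, so
\begin{equation}\label{chordless}
P_i\cap Q_j=\emptyset\quad\text{unless }j\in\{i,i+1\}.
\end{equation}
Each $Q_j$ thus meets at most two cells of $P$, and $P$ has no vertices. Every wall of $P$ is then a full chord of $K$, and no other pair of cells is adjacent across it. Consequently the adjacency graph of $P$ is a tree.

Now follow a generic segment from $x\in P_i\cap Q_{i+1}$ to $y\in P_{i+1}$. Since $\ip{v_{i,i+1}}{y-x}>0$, inequality \eqref{separation} for $Q$ prevents it from entering $Q_i$. By \eqref{chordless} it is still inside $Q_{i+1}$ when it leaves $P_i$, and so it passes directly into $P_{i+1}$. Hence $P_i$ and $P_{i+1}$ share a wall for every $i$. As $k\ge3$, the adjacency graph is not a tree, a contradiction.

\smallskip
\emph{Existence for non-parallel normals.} Only \eqref{T} is used from now on. Discarding labels, we may assume that all $m_j$ are positive and that $n\ge2$. Suppose first that the $v_{ij}$, $i<j$, are pairwise non-parallel. By Lemma~\ref{lem.basic}(ii), after a rotation and a relabeling Lemma~\ref{lem.insert} applies. Start with $P_1=\R^2$ and insert the labels $2,\dots,n$ with parameters $t_2,\dots,t_n$. This gives a continuous map $t\mapsto P$ from $[0,1]^{n-1}$ to $\cC(v)$. Put
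\[
F_k(t)=m_1\mu(P_k)-m_k\mu(P_1),\qquad 2\le k\le n.
\]
If $t_k=0$, then $P_k=\emptyset$ and $F_k\le0$. If $t_k=1$, then $P_1=\emptyset$ and $F_k\ge0$. By the Poincar\'e--Miranda theorem the $F_k$ have a common zero, and there $\mu(P_j)=m_j$ for all $j$.

\smallskip
\emph{Existence in general.} By Lemma~\ref{lem.basic}(i), it suffices to approximate $v$ by systems with non-parallel normals that satisfy \eqref{T}. Let a unit vector $e$ make half a turn, starting from a direction orthogonal to no $v_{ij}$. The relation $\prec_e$ is a linear order except at finitely many critical angles, and each pair of labels is reversed exactly once.

At a critical angle, one can pass from the order before it to the order after it by adjacent transpositions that exchange each reversed pair once and no other pair. Rotate the normals of these pairs slightly, so that their critical angles become distinct and occur in the order of the transpositions. For the new system $\prec_e$ is a linear order for every non-critical $e$. So it satisfies \eqref{T}, by Lemma~\ref{lem.basic}(ii).
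\end{proof}

\section{Optimal partitions in higher dimension}\label{sec.4}

\begin{definition}[Nesting]
Suppose that $N$ is divided into at least two \emph{blocks}, and that for $i,j$ in different blocks $v_{ij}$ depends only on the two blocks. This defines a \emph{quotient system} $\bar v$ whose labels are the blocks. We say that $v$ is obtained by \emph{nesting} its restrictions to the blocks in $\bar v$.
\end{definition}

In terms of partitions, one first cuts the space according to $\bar v$ and then cuts each cell according to the system of its block.

\begin{theorem}[Structure]\label{teo.structure}
A system is admissible if and only if it is obtained by finitely many nestings from site systems and admissible planar systems.
\end{theorem}

The key is the following lemma. It is a vector analogue of Gallai's theorem that edge colorings of complete graphs with no three-colored triangle are built by substitution from two-colorings \cite{gallai}.

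\begin{lemma}\label{lem.gallai}
If $v$ satisfies \eqref{T}, then it is a nesting whose quotient is planar or a site system. The blocks may be singletons.
\end{lemma}

\begin{proof}
Condition \eqref{T} gives a relation
\begin{equation}\label{relation}
s\,v_{ij}=s'v_{kj}-s''v_{ki},\qquad s,s',s''\ge0,\quad(s',s'')\ne(0,0).
\end{equation}
For any linear subspace $V$ it has two consequences.
\begin{itemize}
\item[(F1)] If $v_{ij}\in V$ and $v_{ki},v_{kj}\notin V$, then $v_{ki}$ and $v_{kj}$ are positively proportional modulo $V$.
\item[(F2)] If $v_{ij}\notin V$ and $v_{ki},v_{kj}\in V$, then $v_{ki}=v_{kj}$.
\end{itemize}
We prove by induction on $n$ that one of the following holds.
\begin{itemize}
\item[(A)] The labels can be split into two non-empty sets so that all the vectors between the two sets lie in a subspace $\Pi$ of dimension at most two.
\item[(B)] There are points $p_i$, not necessarily distinct and not all coplanar, with $p_j-p_i\in[0,\infty)v_{ij}$ for all $i\ne j$.
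\end{itemize}
This suffices. In case (B), the fibers of $i\mapsto p_i$ are blocks and the quotient is a site system. In case (A), take as blocks the connected components of the graph whose edges are the pairs with $v_{ij}\notin\Pi$. By (F2) they define a nesting, and the quotient lies in $\Pi$. If $\Pi$ is a line, the quotient is a linear order and hence a site system.

For $n=2$, (A) holds. Let $n\ge3$, fix a label $k$, and apply the induction hypothesis to $N'=N\setminus\{k\}$. Note that if all the $v_{ki}$ lie in a plane, then (A) holds for the splitting into $\{k\}$ and $N'$.

\smallskip
\emph{Case 1: $N'$ satisfies (A) with a line $L$.} If $v_{ki}\in L$ for all $i$ in one of the two sets, add $k$ to the other set. Otherwise, by (F1), all the $v_{ki}$ outside $L$ are proportional modulo $L$. Then all the $v_{ki}$ lie in a plane.

\smallskip
\emph{Case 2: $N'$ satisfies (A) with a plane $\Pi$, but with no line.} Divide $N'$ into blocks as above. Each block is joined to the others by at least two non-parallel vectors, since Case~1 is excluded. If $v_{ki}\in\Pi$ for all $i$ in some block, then that block and its complement in $N$ give (A). So we assume that every block contains an $i$ with $v_{ki}\notin\Pi$.

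If some $j$ had $v_{kj}\in\Pi$, then (F2) would give $v_{ji}=v_{jk}$ for such an $i$ in each of the other blocks. The block of $j$ would be joined to the others by a single vector, which is excluded. Thus no $v_{ki}$ lies in $\Pi$.

By (F1) we can choose positive multiples $p_i$ of the $v_{ki}$ that all lie in one affine plane parallel to $\Pi$. For $i,j$ in different blocks, \eqref{relation} then gives $p_j-p_i\in[0,\infty)v_{ij}$. For $i,i'$ in the same block, it follows that $p_i-p_{i'}$ is parallel to two non-parallel vectors, so $p_i=p_{i'}$. Put $p_k=0$. Either (B) holds, or all the $v_{ki}$ lie in a plane.

\smallskip
\emph{Case 3: $N'$ satisfies (B).} Consider the lines $L_i=p_i+\R v_{ki}$. By \eqref{T}, $L_i$ and $L_j$ are coplanar whenever $p_i\ne p_j$. Choose one label in each fiber of $p$. The chosen lines meet pairwise in projective space and do not all lie in a plane, so they have a unique common point $o$.

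Changing one chosen label does not change $o$. Indeed, the remaining points $p_i$ are not collinear, so their lines are not all equal. Thus every $L_i$ contains $o$.

If $o$ is at infinity, all the $v_{ki}$ are parallel and (A) holds. Otherwise put $p_k=o$. For $p_i\ne p_k$, choose $p_j$ off the line through these two points. The vectors $v_{ij},v_{jk},v_{ki}$ are parallel to the sides of a non-degenerate triangle, and the first has the orientation of $p_j-p_i$. The three side vectors satisfy only one linear relation up to a factor, namely that their sum is zero. So \eqref{T} forces $v_{ki}$ to have the orientation of $p_i-p_k$, and (B) holds.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{teo.main} and~\ref{teo.structure}]
Consider the following property of a system $v$:
\begin{equation}\label{P}
\cC(v)\text{ is complete, and }\cC(v;K)\text{ is acyclic for every open convex }K.
\end{equation}

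\emph{Site systems satisfy \eqref{P}.} This is the classical case \cite{aha}, and we recall the argument. For $P\in\cC(v;K)$, the field $\sum_ip_i\chi_{P_i}$ has jumps normal to the walls, so it is a gradient in $K$. It is monotone by \eqref{separation}, so its potential is convex. The potential is thus $\max_i(\ip{p_i}{x}-c_i)$, the maximum being taken over the non-empty cells, and $P$ is a power diagram.

If $Q$ has constants $c_i'$, then $c_i-c_i'$ would strictly increase along each arc of a cycle of $G(P,Q)$, which is impossible. For completeness, discard the labels with $m_i=0$. The $C^1$ function
\[
c\mapsto\int_\Omega\max_i\big(\ip{p_i}{x}-c_i\big)\,d\gamma+\sum_im_ic_i
\]
is invariant under adding a constant to all $c_i$ and is coercive on $\{\min_ic_i=0\}$. At a minimum point $\gamma(P_i\cap\Omega)=m_i$.

\smallskip
\emph{Admissible planar systems satisfy \eqref{P}.} By Lemma~\ref{lem.basic}(i), the members of $\cC(v;K)$ are pulled back from partitions of the projection of $K$ onto the plane, with the same graphs $G$. Apply Theorem~\ref{teo.plane}, taking for $\mu$ the projection of $\gamma|_\Omega$.

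\smallskip
\emph{Nesting preserves \eqref{P}.} Let $P,Q\in\cC(v;K)$. Merging the cells of each block gives $\bar P,\bar Q\in\cC(\bar v;K)$. A cycle of $G(P,Q)$ that visits two blocks yields a cycle of $G(\bar P,\bar Q)$. A cycle inside one block $M$ is a cycle for two members of $\cC(v|_M;\bar P_M\cap\bar Q_M)$. Both are excluded. For completeness, first choose $\bar P$ with the required total mass for each block. Then divide $\bar P_M$ by using the completeness of $\cC(v|_M)$ on $\Omega\cap\bar P_M$.

\smallskip
\emph{Conclusion.} Admissibility passes to subsets of labels, hence to the blocks and to the quotient of a nesting. By Lemma~\ref{lem.gallai} and induction, every admissible system is obtained as in Theorem~\ref{teo.structure}, and so satisfies \eqref{P}. Lemmas~\ref{lem.abstract}(iii) and~\ref{lem.basic}(i) now show that (c) implies (a), (b) and the assertion on \eqref{problem}.

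If (a) or (b) holds, Proposition~\ref{prop.nec} places the complete class $\cC$ inside an acyclic class $\cC(v)$ with $v$ admissible. The two coincide by Lemma~\ref{lem.abstract}(ii). Any system $v$ is determined by the two-cell members of $\cC(v)$, which gives uniqueness.

Finally, a system $v$ obtained as in Theorem~\ref{teo.structure} satisfies \eqref{P}. Hence $\cC(v)$ satisfies (a), and $v$ is admissible.
\end{proof}

\section{Classes that do not come from optimal transport}\label{sec.5}

Let $n\ge3$. We say that a system is in \emph{general position} if $v_{ij}\ne\pm v_{ik}$ for distinct $i,j,k$. We say that it is of \emph{polygonal type} if it is planar, satisfies \eqref{T}, and for each $l$ the vectors $v_{lj}$ lie in an open half-plane. The vertices of a strictly convex polygon give a site system of this type.

\begin{corollary}[General position]\label{cor.generic}
A system in general position is admissible if and only if it is a site system or is of polygonal type. For $d=2$, the systems of polygonal type in general position form a non-empty open subset of the torus $(\mathbb S^1)^{n(n-1)/2}$. If $n\ge4$, almost none of them is a site system.
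\end{corollary}

\begin{proof}
Site systems are admissible, and systems of polygonal type have no wheels.

Conversely, let $v$ be admissible and in general position. The blocks in Lemma~\ref{lem.gallai} are singletons, so $v$ is planar or a site system. Suppose that it is planar and that, for some $l$, the vectors $v_{lj}$ lie in no open half-plane. The other labels, in counterclockwise order, are then the rim of a wheel with hub $l$. By \eqref{T}, $v_{i_ai_b}$ is a positive multiple of $q_{ab}u_b-u_a$ for some $q_{ab}>0$, and $q_{a,a+1}=\alpha_a/\beta_a$.

By \eqref{C} there are $\rho_a>0$ with $q_{a,a+1}=\rho_{a+1}/\rho_a$. If the counterclockwise angle from $u_a$ to $u_b$ is less than $\pi$, omitting the labels between them gives another wheel. So \eqref{C} yields $q_{ab}=\rho_b/\rho_a$. Every pair of rim labels arises in this way. Hence $p_l=0$ and $p_{i_a}=\rho_au_a$ are sites for $v$.

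In the plane and in general position, \eqref{T} says that $0$ is interior to a triangle, so all the conditions defining polygonal type are open. Site systems form a smooth image of the space of $n$-point configurations modulo translations and dilations. Its dimension is $2n-3$, which is less than $n(n-1)/2$ for $n\ge4$.
\end{proof}

Given costs $g_j(x)$ for assigning the point $x$ to the label $j$, optimal transport produces the \emph{Laguerre partitions}
\begin{equation}\label{laguerre}
P_j=\{x:\ g_j(x)+c_j<g_i(x)+c_i\ \text{ for all }i\ne j\},\qquad c_j\in(-\infty,+\infty].
\end{equation}
No choice of continuous costs accounts for the new classes.

\begin{corollary}[Absence of a cost]\label{cor.cost}
Let $v$ be in general position. If there are continuous $g_j\colon\R^d\to\R$ such that every member of $\cC(v)$ has the form \eqref{laguerre}, then $v$ is a site system.
\end{corollary}

\begin{proof}
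The two-cell partitions show that $g_i-g_j=\phi_{ij}(\ip{v_{ij}}{\cdot})$, with $\phi_{ij}$ continuous, non-decreasing and non-constant. In the identity
\[
\phi_{ij}(\ip{v_{ij}}{x})+\phi_{jk}(\ip{v_{jk}}{x})+\phi_{ki}(\ip{v_{ki}}{x})=0
\]
take finite differences along a vector orthogonal to $v_{jk}$ and along one orthogonal to $v_{ki}$. By general position, all second differences of $\phi_{ij}$ vanish. So $\phi_{ij}$ is affine with positive slope, and the points $p_j=\nabla(g_1-g_j)$ are sites for $v$.
\end{proof}

\begin{figure}[t]
\begin{tikzpicture}[scale=0.95]
\begin{scope}
\draw (0.5,-1.5)--(0.5,-0.5)--(1.5,-0.5);
\draw (-1.5,0.5)--(-0.5,0.5)--(-0.5,1.5);
\draw (0.5,-0.5)--(-0.5,0.5);
\node at (-0.7,-0.7) {\small $P_1$};
\node at (1.05,-1.05) {\small $P_2$};
\node at (0.7,0.7) {\small $P_3$};
\node at (-1.05,1.05) {\small $P_4$};
\end{scope}
\begin{scope}[xshift=4.3cm]
\draw (-1.5,-0.25)--(-0.8,-0.25)--(-0.8,-1.5);
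\draw (1.5,0.25)--(0.8,0.25)--(0.8,1.5);
\draw (-0.8,-0.25)--(0.8,0.25);
\node at (-1.2,-0.9) {\small $P_1$};
\node at (0.5,-0.8) {\small $P_2$};
\node at (1.2,0.9) {\small $P_3$};
\node at (-0.5,0.8) {\small $P_4$};
\end{scope}
\begin{scope}[xshift=8.6cm]
\draw (-0.5,0.5)--(1.5,0.5);
\draw (-0.5,-0.5)--(-0.5,1.5);
\draw (0.5,-0.5)--(-1.5,-0.5);
\draw (0.5,0.5)--(0.5,-1.5);
\node at (0,0) {\small $P_l$};
\end{scope}
\end{tikzpicture}
\caption{Left and center: two members of the class of Example~\ref{ex.four}, whose oblique walls have unrelated slopes. Right: a wheel that violates \eqref{C}.}\label{fig}
\end{figure}

\begin{example}[Four cells]\label{ex.four}
For $\varphi,\psi\in(0,\pi/2)$ let
\begin{gather*}
v_{12}=v_{43}=(1,0),\qquad v_{23}=v_{14}=(0,1),\\
v_{13}=(\cos\varphi,\sin\varphi),\qquad v_{24}=(-\cos\psi,\sin\psi).
\end{gather*}
This system is of polygonal type and in general position, so $\cC(v)$ is equalizing for all $\varphi$ and $\psi$ (see Figure~\ref{fig}). Sites would have to be the vertices of a rectangle. Hence the class comes from a continuous cost only when $\varphi=\psi$.
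\end{example}

Products of intervals give a family that is far from general position. We encode them by two linear orders, the sequence pairs of \cite{mfnk}. A permutation \emph{avoids} a pattern if none of its subsequences has the same relative order as the pattern.

\begin{corollary}[Rectangles]
Up to relabeling, the equalizing classes in the plane whose cells are products of intervals are in bijection with the permutations of $n$ letters that avoid $41352$ and $25314$.
\end{corollary}

\begin{proof}
These are the classes $\cC(v)$ with $v$ admissible and all normals parallel to the axes. By Lemma~\ref{lem.basic}(ii), \eqref{T} means that $\prec_{(1,1)}$ and $\prec_{(1,-1)}$ are linear orders. Any two linear orders determine such a system. Number the labels by the first order and list their ranks in the second to obtain a permutation.

In a wheel, $u_a=u_{a+1}$ forces $w_a=Ju_a$ and $\alpha_a=\beta_a=1$. At each of the four changes of spoke, \eqref{T} leaves two options: $w_a=u_{a+1}$ with $(\alpha_a,\beta_a)=(1,0)$, or $w_a=-u_a$ with $(\alpha_a,\beta_a)=(0,1)$. So \eqref{C} fails exactly when all four changes are of the same kind.

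By \eqref{T}, $v_{ij}=v_{jk}$ implies $v_{ik}=v_{ij}$. We may therefore keep only one label for each spoke: the first one for the first kind, and the last one for the second kind. What remains is the wheel on the right of Figure~\ref{fig} or its mirror image. Their permutations are $41352$ and $25314$.
\end{proof}

\begin{example}[Spectral partitions]
Let $\Omega\subset\R^d$ be bounded, open and convex. Let $f_j=\lambda_{k_j}$ be any eigenvalues of the Dirichlet Laplacian, with $\lambda_k(\emptyset)=+\infty$. On open convex subsets of $\Omega$ these are continuous and strictly decreasing; see \cite{henrot}. For every admissible $v$, Theorem~\ref{teo.main} gives exactly one partition of $\Omega$ induced by $\cC(v)$ such that
\[
\lambda_{k_1}(P_1)=\dots=\lambda_{k_n}(P_n).
\]
Within its class, it is the only minimizer of $\max_j\lambda_{k_j}(P_j)$ and the only maximizer of $\min_j\lambda_{k_j}(P_j)$. For $d=1$ and $k_1=\dots=k_n=1$ it is the nodal partition of the $n$-th eigenfunction, as in \cite[Theorem~4.2]{tilzuc}.
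\end{example}

\end{document}
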